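# Facets Near a Minimal Matching for the Structural Analysis Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural analysis problem asks whether a differential-algebraic system with conditional equations has a structurally singular state. Lacroix, Mahjoub and Martin characterized the close matching inequalities that define facets of the associated polytope. These inequalities have 0/1 coefficients, and their support leaves that of a minimal matching at a single equation. We give necessary and sufficient facet conditions for every inequality, with arbitrary nonnegative coefficients, whose support leaves that of a minimal matching at no more than $d$ equations. For a system of $n$ equations, the conditions can be checked in time $2^dn^{2d+O(1)}$, times a polynomial in the size of the coefficients. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(d)$. For fixed $d$ and a given minimal matching, all these valid inequalities can be separated exactly in polynomial time. We also give a complete linear description of the polytope restricted to the support of a close matching inequality.

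**Keywords:** Differential-algebraic system, structural analysis, matching, polytope, facet, minimum cut, separation.

## 1 Introduction

A differential-algebraic system is *structurally singular* if its equations cannot be matched one-to-one with variables occurring in them [13]. When some equations depend on conditions, each assignment of truth values gives a different system. The *structural analysis problem* asks whether one of these systems is singular. The problem is NP-complete [11]. Integer programming formulations and first polyhedral results are given in [8, 9], and related blocker problems are surveyed in [12].

Lacroix, Mahjoub and Martin [10] strengthened the formulation with close matching and $k$-multiple matching inequalities. Their main theorem characterizes the close matching inequalities that define facets. For the second class they give necessary conditions only. In complemented variables, a close matching inequality is a covering inequality with right-hand side 2. Facets of this kind were characterized for general set covering polytopes by Balas and Ng [1], and the case of right-hand side 3 is treated in [16]. All these characterizations concern small coefficients, for which the tight solutions can be listed by deleting two or three elements from the support.

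In this paper we remove the restriction on the coefficients and enlarge the support. An inequality is *within distance $d$* if its support leaves that of a minimal matching at no more than $d$ equations. Close matching inequalities are within distance 1. We prove the following.

- Theorem 1 characterizes all facet defining inequalities within distance $d$, apart from the nonnegativity constraints. Its conditions involve an explicit family of $2^dn^{2d+O(1)}$ solutions, whatever the coefficients.
- Theorem 2 describes the polytope completely on the support of a close matching inequality. Besides the known classes, only one further inequality is needed, and we determine when it defines a facet.
- Theorem 3 gives polynomial exact separation for fixed $d$ and a given minimal matching.
- Theorem 4 shows that arbitrary coefficients occur within distance 3. It also shows that, under the Exponential Time Hypothesis (ETH), the exponent in Theorem 1 is optimal up to a constant factor.

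The main new step is a splitting property of Hall violators near a minimal matching (Proposition 3). We combine it with several known ideas: the Dulmage–Mendelsohn decomposition [3], fractional packings of perfect matchings obtained from flows, as in Lin and Zhang [17], and the lattice of minimum cuts [15]. The idea of finding, in a packing, a member that meets an optimal cut only a few times comes from Karger's minimum cut algorithm [7].

Section 2 recalls the formulation. Section 3 contains the facet characterizations, and Section 4 deals with separation. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Formulation

Let $G=(U\cup V,E)$ be a bipartite graph with $|U|=|V|=n$. The nodes of $U$, called *rows*, represent the equations. The nodes of $V$, called *columns*, represent the variables. The edges at a conditional row $u\in U_c\subseteq U$ are partitioned into a set $E_u^t$ of true edges, a set $E_u^f$ of false edges, and true/false edges. All edges at the other rows are true/false.

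Let $\mathcal E=\{E_u^t,E_u^f:u\in U_c\}$, whose members are regarded as distinct even if empty. For $F\in\mathcal E$, let $u_F$ be its row and $\bar F$ the other member at that row. For $S\subseteq\mathcal E$, the graph $H_S$ on $U\cup V$ consists of the true/false edges and the edges of the members of $S$.

A family $S$ is *consistent* if it contains no pair $\{F,\bar F\}$. It is a *solution* if, in addition, $H_S$ has no perfect matching. The system has a singular state exactly when there is a solution of size $|U_c|$. For a perfect matching $N$ of $G$, let $F_N$ be the family of members of $\mathcal E$ that meet $N$. The incidence vectors of the solutions are the integer points satisfying

$$x_F+x_{\bar F}\le 1\qquad\text{for all }F\in\mathcal E,\tag{1}$$

$$x(F_N)\le |F_N|-1\qquad\text{for all perfect matchings }N,\tag{2}$$

$$0\le x_F\le 1\qquad\text{for all }F\in\mathcal E.\tag{3}$$

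Their convex hull is denoted by $\mathcal P$. For $K\subseteq\mathcal E$, let $\mathcal P(K)\subseteq\mathbb R^K$ be the convex hull of the solutions contained in $K$. We write $y_F=1-x_F$, and $\chi^S$ for the incidence vector of $S$.

As in [10], we assume that every singleton is a solution, so $\mathcal P$ is full dimensional. We also assume that $G$ has a perfect matching, since otherwise (1) and (3) describe $\mathcal P$.

A perfect matching $M$ is *minimal* if no perfect matching $N$ satisfies $F_N\subsetneq F_M$. A family $K$ is *within distance $d$ of $M$* if the members of $K\setminus F_M$ lie at no more than $d$ rows. An inequality is *within distance $d$* if its support is within distance $d$ of some minimal matching. Every inequality is within distance $|U_c|$.

A set $Z\subseteq U\cup V$ is *closed* in a subgraph $H$ if it contains all neighbours in $H$ of its rows. Its *excess* is $\mathrm{ex}(Z)=|Z\cap U|-|Z\cap V|$. A closed set of positive excess is a *Hall violator*. By Hall's theorem, $H$ has no perfect matching if and only if it has a Hall violator. The classical theorems of Hall, König, Gale and Birkhoff used below can be found in [18].

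## 3 Associated polytope and facets

Subfamilies of solutions are solutions. Hence every facet of $\mathcal P$, other than those given by $x_F\ge0$, is defined by an inequality $ax\le\alpha$ with $a\ge0$, $a\ne0$ and $\alpha>0$. We consider only such inequalities, with rational data. If $K$ is the support of $a$, a solution $S\subseteq K$ with $a(S)=\alpha$ is called *tight*. We begin with a standard criterion.

**Proposition 1.** *A valid inequality $ax\le\alpha$ with support $K$ defines a facet of $\mathcal P$ if and only if*

*a) the incidence vectors of the tight solutions span $\mathbb R^K$, and*

*b) for every $F\in\mathcal E\setminus K$, some tight solution remains a solution when $F$ is added.*

*Proof.* Since $\alpha>0$, the inequality defines a facet exactly when the solutions satisfying it with equality span $\mathbb R^{\mathcal E}$. Intersecting these solutions with $K$ gives a), and intersecting them with $K\cup\{F\}$ gives b). Conversely, a) and b) put every unit vector in their span. □

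There may be exponentially many tight solutions. We shall replace them by a small family that can be computed.

### 3.1 Splitting Hall violators

In this subsection, $M$ is a minimal matching and $T$ is a set of at most $d$ rows. The family $K$ is such that every member of $K\setminus F_M$ lies at a row of $T$.

**Proposition 2.** *There is a function $\lambda:U\cup V\to\mathbb Z$, called the level, with the following properties.*

*a) Every edge $uv$ of $H_K$, with $u\in U$, satisfies $\lambda(u)\le\lambda(v)$. The inequality is strict if $u\in T$. It is also strict if $uv$ is true/false and $u$ is the row of a member of $F_M$.*

*b) If $uv\in M$ and $u\in U\setminus T$, then $\lambda(u)=\lambda(v)$.*

*c) For every row $u$, the set $\Lambda(u)=\{z:\lambda(z)>\lambda(u)\}$ is closed in $H_K$ and has excess $-|T|$.*

*Proof.* Orient the edges of $H_{F_M}$ from $U$ to $V$, and add the reverse arc of every edge of $M$. Number the strong components $1,\dots,q$ in topological order, and give each node the number of its component. The two ends of an edge of $M$ receive the same number.

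Let $F\in F_M$, and let $e$ be a true/false edge at $u_F$. Then $e\notin M$. If both ends of $e$ had the same number, $e$ would lie on an $M$-alternating cycle of $H_{F_M}$. Switching $M$ along this cycle would give a perfect matching $N$ with $F_N\subseteq F_M\setminus\{F\}$, contrary to minimality. So the number increases strictly along $e$.

Now change the number of each row of $T$ to $0$, and that of its $M$-mate to $q+1$. Let $\lambda$ be the result. An edge of $H_K$ at a row outside $T$ belongs to $H_{F_M}$, so a) and b) hold. By a), $\Lambda(u)$ is closed. It consists of pairs of $M$-mates together with the $|T|$ mates of the rows of $T$. This gives c). □

**Proposition 3.** *Let $R\subseteq S\subseteq K$, and let $Z$ be a Hall violator of $H_{S\setminus R}$ with excess $h$. Then there are $R_1,\dots,R_h\subseteq R$ such that no graph $H_{S\setminus R_i}$ has a perfect matching, and each member of $R$ belongs to at most $d+1$ of the $R_i$. Given $M$, they can be found in polynomial time.*

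*Proof.* Call a row of $Z$ a *pivot* if all its neighbours in $H_{S\setminus R}$ have strictly greater level.

We first show that if a row $u\in Z$ is not a pivot, then its $M$-mate lies in $Z$ and has the same level. There is an edge $e$ of $H_{S\setminus R}$ joining $u$ to a column of the same level, so $u\notin T$. It suffices to show that the edge of $M$ at $u$ belongs to $H_{S\setminus R}$. This is clear if that edge is true/false. Otherwise it lies in some $F\in F_M$. By Proposition 2a), $e$ is then not true/false, so it belongs to a member of $S\setminus R$ at $u$. As $u\notin T$, this member is $F$, which proves the claim.

List the nodes of $Z$ by increasing level. Within a level, list the columns first, then the rows that are not pivots, and then the pivots. Scan the list, counting $+1$ for a row and $-1$ for a column. The running total starts at $0$ and ends at $h$. For $1\le i\le h$, let $p_i$ be the node at which it first reaches $i$.

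By the claim, a level has at least as many columns as non-pivot rows. Before the pivots of a level are reached, the total therefore never exceeds its value at the start of that level. Hence every $p_i$ is a pivot.

If $i+d\le h$, let $Z_i$ be the segment of the list from $p_i$ to $p_{i+d}$, both included. Otherwise, let $Z_i$ run from $p_i$ to the end. Set
$$R_i=\{F\in R:u_F\in Z_i\}.$$
If a node lies in $Z_i$, and $p_j$ is the last of $p_1,\dots,p_h$ that does not come after it, then $j-d\le i\le j$. So each node lies in at most $d+1$ segments, and each member of $R$ lies in at most $d+1$ of the $R_i$.

A row of $Z_i$ has the same neighbours in $H_{S\setminus R_i}$ as in $H_{S\setminus R}$. These neighbours therefore lie in $Z$. Their levels exceed $\lambda(p_i)$, because the rows of $Z_i$ at level $\lambda(p_i)$ are pivots. Thus they come after $p_i$ in the list.

If $i+d>h$, it follows that $Z_i$ is closed in $H_{S\setminus R_i}$. Its excess is $h-i+1\ge1$.

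If $i+d\le h$, then $\mathrm{ex}(Z_i)=d+1$. A neighbour of level at most $\lambda(p_{i+d})$ comes before $p_{i+d}$, and so lies in $Z_i$. Every other neighbour lies in $\Lambda(p_{i+d})$. By Proposition 2c), the disjoint union $Z_i\cup\Lambda(p_{i+d})$ is closed in $H_{S\setminus R_i}$. Its excess is $d+1-|T|\ge1$.

In both cases $H_{S\setminus R_i}$ has a Hall violator. Every step of the construction takes polynomial time. □

### 3.2 Inequalities within distance $d$

Fix an inequality $ax\le\alpha$ within distance $d$, with support $K$. A *state of $K$* is a maximal consistent subfamily of $K$. Since $F_M$ is consistent, $K$ contains at most $d$ pairs $\{F,\bar F\}$, and so has at most $2^d$ states. For a state $S$, put
$$\beta_S=a(S)-\alpha,\qquad \nu_S=\frac{\beta_S}{d+1}.$$
The inequality is valid exactly when $a(R)\ge\beta_S$ for every state $S$ and every $R\subseteq S$ such that $S\setminus R$ is a solution.

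For a state with $\beta_S>0$, consider the following system on the edges of $H_S$, where $\delta(z)$ is the set of edges at $z$:

$$f\ge0,\qquad f(\delta(z))=\nu_S\quad(z\in U\cup V),\qquad f(F)\le a_F\quad(F\in S).\tag{4}$$

This is a flow problem in a network $D_S$ with node set $U\cup V\cup S$ and the following arcs:

- an arc $(u,v)$ of infinite capacity for each true/false edge $uv$;
- an arc $(u_F,F)$ of capacity $a_F$ for each $F\in S$;
- an arc $(F,v)$ of infinite capacity for each edge $u_Fv$ of each $F\in S$.

Every row supplies $\nu_S$ units, and every column demands $\nu_S$ units.

For a node set $Z$ of $D_S$, write
$$Z^\circ=Z\cap(U\cup V),\qquad R(Z)=\{F\in S:u_F\in Z,\ F\notin Z\}.$$
If no arc of infinite capacity leaves $Z$, then $Z^\circ$ is closed in $H_{S\setminus R(Z)}$. In that case the arcs leaving $Z$ have total capacity $a(R(Z))$.

**Proposition 4.** *If $ax\le\alpha$ is valid, then (4) is feasible for every state $S$ with $\beta_S>0$.*

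*Proof.* Suppose that (4) is infeasible. By Gale's supply–demand theorem, there is a set $Z$, left by no arc of infinite capacity, such that
$$a(R(Z))<\nu_S h,\qquad\text{where }h=\mathrm{ex}(Z^\circ).$$
In particular $h\ge1$. Proposition 3, applied to $Z^\circ$ and $R(Z)$, gives families with
$$\sum_{i=1}^h a(R_i)\le(d+1)\,a(R(Z))<h\beta_S.$$
So $a(R_i)<\beta_S$ for some $i$, and the solution $S\setminus R_i$ violates the inequality. □

When (4) is feasible, fix any solution $f$. By Birkhoff's theorem, we can compute a decomposition

$$f=\nu_S\sum_{N\in\mathcal N_S}\mu_N\chi^N,\qquad \mu_N>0,\qquad\sum_{N\in\mathcal N_S}\mu_N=1,\tag{5}$$

where $\mathcal N_S$ is a set of at most $n^2$ perfect matchings of $H_S$.

Choose $N\in\mathcal N_S$, $X\subseteq U$ and $Y\subseteq V$ with $|Y|<|X|\le d+1$. Add to $D_S$ an arc of infinite capacity from each column outside $Y$ to its $N$-mate. We call the result a *test network* of $S$. A *cut* of this network is a node set $Z$ such that

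- $X\subseteq Z$;
- $Z$ contains no $N$-mate of a row of $X$;
- no arc of infinite capacity leaves $Z$.

The capacity of the cut is $a(R(Z))$.

**Proposition 5.** *Let $S$ be a state with $\beta_S>0$ for which (4) is feasible.*

*a) For every cut $Z$ of a test network of $S$, the set $Z^\circ$ is a Hall violator of $H_{S\setminus R(Z)}$.*

*b) Let $R\subseteq S$ satisfy $a(R)\le\beta_S$, and let $Z_0$ be a Hall violator of $H_{S\setminus R}$. Then some test network of $S$ has a cut $Z$ with $Z^\circ=Z_0$ and $R(Z)\subseteq R$.*

*Proof.* a) We already know that $Z^\circ$ is closed. Compute its excess by pairing the nodes along $N$. A pair with its row in $X$ contributes $1$. Any other pair contributes at least $-1$ if its column is in $Y$, and at least $0$ otherwise. Hence $\mathrm{ex}(Z^\circ)\ge|X|-|Y|\ge1$.

b) A matching contains at most one edge of each member of $S$. By (4) and (5),
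$$\nu_S\sum_{N\in\mathcal N_S}\mu_N|F_N\cap R|=\sum_{F\in R}f(F)\le a(R)\le\beta_S.$$
Thus $|F_N\cap R|\le d+1$ for some $N\in\mathcal N_S$.

Let $X$ be the set of rows of $Z_0$ whose $N$-mates lie outside $Z_0$. Let $Y$ be the set of columns of $Z_0$ whose $N$-mates lie outside $Z_0$. Then $|X|-|Y|=\mathrm{ex}(Z_0)\ge1$. Since $Z_0$ is closed in $H_{S\setminus R}$, the edge of $N$ at each row of $X$ belongs to a member of $R$. Hence $|X|\le d+1$. In the test network given by $N$, $X$ and $Y$, the set
$$Z=Z_0\cup\{F\in S\setminus R:u_F\in Z_0\}$$
is the required cut. □

Consider the following condition.

**(V)** *For every state $S$ with $\beta_S>0$, system (4) is feasible and every cut of every test network of $S$ has capacity at least $\beta_S$.*

Condition (V) is equivalent to validity. It is necessary by Propositions 4 and 5a). Conversely, let $S'\subseteq K$ be a solution with $a(S')>\alpha$, and extend it to a state $S$. Then $a(S\setminus S')<\beta_S$. So either (4) is infeasible, or Proposition 5b) gives a cut of capacity less than $\beta_S$.

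Assume (V), and call a cut *tight* if its capacity is $\beta_S$. The union and the intersection of two cuts $Z,Z'$ of one network are cuts. Moreover, componentwise,

$$\chi^{R(Z)}+\chi^{R(Z')}\ \ge\ \chi^{R(Z\cup Z')}+\chi^{R(Z\cap Z')}.\tag{6}$$

If $Z$ and $Z'$ are tight, then (V) shows that $Z\cup Z'$ and $Z\cap Z'$ are tight. In that case (6) is an equality, since $a$ is positive on $S$. In particular, a node set contained in a tight cut is contained in a unique smallest one.

A *seed* is either a single node of the network, or the set formed by $u_F$ and the columns met by $F$, for some $F\in\mathcal E\setminus K$. The *test family* $\mathcal T$ consists of

- the states $S$ with $\beta_S=0$ that are solutions;
- the families $S\setminus R(Z)$, where $Z$ is the smallest tight cut containing a given seed in a given test network of $S$, whenever such a cut exists.

By Proposition 5a), every member of $\mathcal T$ is a tight solution.

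**Theorem 1.** *Let $ax\le\alpha$, with $a\ge0$, $a\neq 0$ and $\alpha>0$, be within distance $d$, and let $K$ be its support. It is valid and defines a facet of $\mathcal P$ if and only if*

*1) condition (V) holds,*

*2) the incidence vectors of the members of $\mathcal T$ have rank $|K|$,*

*3) for every $F\in\mathcal E\setminus K$, there is $S'\in\mathcal T$ such that $\bar F\notin S'$ and $H_{S'\cup\{F\}}$ has no perfect matching.*

*The family $\mathcal T$ has at most $2^dn^{2d+O(1)}$ members. Given $d$, the three conditions can be checked in time $2^dn^{2d+O(1)}$, times a polynomial in the encoding length of $(a,\alpha)$.*

*Proof.* (⇐) Condition 1) gives validity. The members of $\mathcal T$ are tight solutions, so 2) and 3) give the two conditions of Proposition 1.

(⇒) Validity gives 1). Let $S'$ be a tight solution. Extend it to a state $S$ and put $R=S\setminus S'$, so that $a(R)=\beta_S$. If $\beta_S=0$, then $S'=S\in\mathcal T$. If $\beta_S>0$, choose any Hall violator $Z_0$ of $H_{S'}$. Proposition 5b) gives a cut $Z$ with $R(Z)\subseteq R$, and (V) forces equality. We have thus shown that, when $\beta_S>0$,

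$$\text{some test network of $S$ has a tight cut $Z$ with }Z^\circ=Z_0\text{ and }S\setminus R(Z)=S'.\tag{7}$$

*Condition 2).* By Proposition 1a) and (7), it suffices to show that $\chi^{S\setminus R(Z)}$ lies in the span of $\mathcal T$ for every tight cut $Z$. Fix the test network and use induction on $|Z|$.

For $z\in Z$, let $Z_z$ be the smallest tight cut containing $z$. Then $Z$ is the union of the sets $Z_z$. If $Z=Z_z$ for some $z$, then $S\setminus R(Z)\in\mathcal T$. Otherwise, take a minimal collection of the sets $Z_z$ whose union is $Z$. It has at least two members, so $Z=Z'\cup Z''$ for tight cuts $Z',Z''\subsetneq Z$. Equality in (6) gives
$$\chi^{S\setminus R(Z)}=\chi^{S\setminus R(Z')}+\chi^{S\setminus R(Z'')}-\chi^{S\setminus R(Z'\cap Z'')},$$
and the induction hypothesis applies to the three terms.

*Condition 3).* Let $F\in\mathcal E\setminus K$. By Proposition 1b), there is a tight solution $S'$ such that $S'\cup\{F\}$ is a solution. Extend $S'$ to a state $S$. If $\beta_S=0$, then $S'\in\mathcal T$ and we are done. Otherwise apply (7), taking for $Z_0$ a Hall violator of $H_{S'\cup\{F\}}$.

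If $u_F\in Z$, then $Z$ contains the seed of $F$, and we let $Z'$ be the smallest tight cut containing this seed. If $u_F\notin Z$, we let $Z'=Z_z$ for any $z\in Z$. In both cases $Z'\subseteq Z$ and $S''=S\setminus R(Z')\in\mathcal T$.

The Hall violator $(Z')^\circ$ of $H_{S''}$ either avoids $u_F$ or contains all columns met by $F$. It is therefore also a Hall violator of $H_{S''\cup\{F\}}$.

It remains to check that $\bar F\notin S''$. Suppose that $\bar F\in S$. Since $\bar F\notin S'$, we have $\bar F\in R(Z)$. Thus $u_F\in Z$, and the node $\bar F$ lies outside $Z$. It follows that $u_F\in Z'$ and that the node $\bar F$ lies outside $Z'$. Hence $\bar F\in R(Z')$, as required.

*Size and running time.* There are at most $2^d$ states, at most $n^2$ matchings per state, $O(n^{2d+1})$ pairs $(X,Y)$, and $O(n)$ seeds. One maximum flow computation gives the minimum capacity of a cut containing a seed, and the smallest cut attaining it. Condition 2) is a rank computation. Condition 3) needs $O(n|\mathcal T|)$ matching computations. None of these steps requires knowing the minimal matching. □

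For $d=1$, Theorem 1 covers the close matching inequalities. It also gives necessary and sufficient conditions for the $k$-multiple matching inequalities of [10]. These can be checked in polynomial time for every $k$ when the distance is bounded.

### 3.3 The support of a close matching inequality

Let $M$ be a minimal matching and let $F'\in F_M$. Put
$$C=F_M\setminus\{F'\},\qquad S=C\cup\{\bar F'\},\qquad K=F_M\cup\{\bar F'\}.$$
Assume that $H_S$ has a perfect matching. In the terminology of [10], there is a matching *close to $M$ with respect to $F'$*. The associated close matching inequality is

$$x(F_M)+x_{\bar F'}\le|F_M|-1.\tag{8}$$

Say that $R\subseteq C$ *blocks* if $H_{S\setminus R}$ has no perfect matching. Let $A$ be the family of those $F\in C$ for which $\{F\}$ blocks, and put $B=C\setminus A$. Let $\Gamma$ be the graph on $B$ whose edges are the blocking pairs. The next result shows that $A$ and $\Gamma$ determine all blocking families.

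**Proposition 6.** *Every blocking family contains a blocking family with at most two members.*

*Proof.* Let $r=u_{F'}$, and let $r'$ be its $M$-mate. Use the levels of Proposition 2 with $T=\{r\}$. Orient the edges of $H_S$ from $U$ to $V$, and add the reverse arcs of the edges of $M\setminus\{rr'\}$. The level does not decrease along any arc.

Suppose that a nonempty family $R'\subseteq C$ does not block, and let $N$ be a perfect matching of $H_{S\setminus R'}$. For $F\in R'$, the edge of $N$ at $u_F$ is true/false, so it lies on a cycle of $N\triangle M$. The level increases strictly along this edge, so the cycle must contain $rr'$. Deleting $rr'$ gives a directed path from $r$ to $r'$. This path visits the row of every member of $R'$ and leaves it by a true/false edge.

Now suppose that $R\subseteq C$ has $s\ge3$ members and that none of its pairs blocks. Let $w_1,\dots,w_s$ be the rows of its members, in order of nondecreasing level. Apply the preceding paragraph to consecutive pairs. This shows that $\lambda(w_i)<\lambda(w_{i+1})$ for $i<s$, and it gives the following directed paths:

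- a path $\pi_0$ from $r$ to $w_1$;
- a path $\pi_i$ from $w_i$ to $w_{i+1}$, for $1\le i<s$;
- a path $\pi_s$ from $w_s$ to $r'$.

Each $\pi_i$ with $i\ge1$ starts with a true/false edge. Its nodes after the first therefore have level greater than $\lambda(w_i)$, whereas all nodes of $\pi_0,\dots,\pi_{i-1}$ have level at most $\lambda(w_i)$. So the concatenation is a simple path, and it is augmenting for $M\setminus\{rr'\}$.

Augmenting gives a perfect matching of $H_S$ that covers every $w_i$ by a true/false edge. Hence $R$ does not block. □

It follows that $K\setminus R$ is a solution exactly when $R$ contains one of the families

$$\{\bar F',F\}\ \ (F\in F_M),\qquad\{F',F\}\ \ (F\in A),\qquad\{F',F,F^*\}\ \ (FF^*\text{ an edge of }\Gamma).\tag{9}$$

Indeed, if $\bar F'\in R$, then $K\setminus R$ is a solution exactly when it is a proper subfamily of $F_M$. If $\bar F'\notin R$, it is a solution exactly when $F'\in R$ and $R\setminus\{F'\}$ blocks.

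For a possibly empty stable set $J$ of $\Gamma$, with neighbourhood $\Gamma(J)$, put $A_J=A\cup\Gamma(J)$ and $B_J=B\setminus(J\cup\Gamma(J))$. Consider the inequalities

$$2x_{\bar F'}+2x(A_J)+x(B_J)\le2|A_J|+|B_J|,\tag{10}$$

$$x(F_M)+x(A)+2x_{\bar F'}\le|F_M|+|A|-1.\tag{11}$$

Inequalities (10) are 2-multiple matching inequalities. The case $A=\emptyset$ of (11) appears in a proof in [10], where it is used to dominate (8).

**Theorem 2.** *Suppose that there is a matching close to the minimal matching $M$ with respect to $F'$. Then $\mathcal P(K)$ is described by $0\le x\le 1$, $x_{F'}+x_{\bar F'}\le1$, $x(F_M)\le|F_M|-1$, and inequalities (8), (10) and (11).*

*Moreover, (11) defines a facet of $\mathcal P$ if and only if*

*1) $\Gamma$ has an edge,*

*2) for every $F\in\mathcal E\setminus K$, the family $(K\setminus R)\cup\{F\}$ is a solution for some $R$ in (9) other than the pairs $\{\bar F',F^*\}$ with $F^*\in A$.*

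*Proof.* In the variables $y$, inequalities (8), (10) and (11) read
$$y(F_M)+y_{\bar F'}\ge2,\qquad 2y_{\bar F'}+2y(A_J)+y(B_J)\ge2,\qquad y(F_M)+y(A)+2y_{\bar F'}\ge3.$$
They hold for the incidence vector of each family in (9), and so are valid.

A facet of $\mathcal P(K)$ that is not given by a bound can be written $by\ge1$. Here $b$ belongs to
$$Q=\{b\ge0:b(R)\ge1\text{ for all $R$ in (9)}\}.$$
It is a vertex of $Q$, since otherwise the inequality would be the average of two different valid inequalities with right-hand side 1. We now determine the possible vertices.

A vertex of $Q$ is componentwise minimal, and so has no coordinate above 1. Put $\gamma=1-b_{\bar F'}$ and $\eta=1-b_{F'}$, both in $[0,1]$. The constraints coming from (9) become $\gamma+\eta\le1$ and
$$b_F\ge\gamma\ \ (F\in C),\qquad b_F\ge\eta\ \ (F\in A),\qquad b_F+b_{F^*}\ge\eta\ \ (FF^*\text{ an edge of }\Gamma).$$

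If $\gamma+\eta<1$, every tight constraint is homogeneous in $\gamma$, $\eta$ and $(b_F)_{F\in C}$. All these values are then zero at a vertex, which gives $x_{F'}+x_{\bar F'}\le1$. So assume that $\eta=1-\gamma$.

*Case $\gamma\ge1/3$.* The edge constraints follow from $b_F\ge\gamma$. By minimality, $b$ is the point $b^\gamma\in Q$ with entries $\gamma$ on $B$ and $\max(\gamma,1-\gamma)$ on $A$. The map $\gamma\mapsto b^\gamma$ is affine on $[1/3,1/2]$ and on $[1/2,1]$. Thus $\gamma\in\{1/3,1/2,1\}$. These values give (11), (8) and $x(F_M)\le|F_M|-1$, respectively.

*Case $0<\gamma<1/3$.* Define $b'$ by $b=3\gamma\,b^{1/3}+(1-3\gamma)b'$. Then $b'_{\bar F'}=1$ and $b'_{F'}=0$. The constraints on $b$ give $b'_F\ge1$ on $A$, $b'_F\ge0$ on $B$, and $b'_F+b'_{F^*}\ge1$ on the edges of $\Gamma$. So $b'\in Q$, and $b$ is not a vertex.

*Case $\gamma=0$.* Here $b_F=1$ on $A$. The restriction of $b$ to $B$ is a vertex of the fractional vertex cover polyhedron of $\Gamma$, and is therefore half-integral [14]. Its zero set $J$ is stable, and $b=1$ on $\Gamma(J)$. By minimality, $b=1/2$ on $B_J$. This gives (10), and completes the description.

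For the last assertion, the tight solutions of (11) are the families $K\setminus R$ with $R$ as in 2). So 2) is condition b) of Proposition 1.

Both forms of (11) have a nonzero right-hand side. Hence condition a) of Proposition 1 holds exactly when the incidence vectors of these families $R$ span $\mathbb R^K$. A vector orthogonal to all the pairs among them has a common value $\rho$ on $B\cup\{F'\}$, and the value $-\rho$ on $A\cup\{\bar F'\}$. Each triple adds the equation $3\rho=0$. So the vectors span $\mathbb R^K$ exactly when $\Gamma$ has an edge. □

## 4 Separation

In [10], close matching and 2-multiple matching inequalities are separated heuristically. Near a given minimal matching, all valid inequalities can be separated exactly.

**Theorem 3.** *Fix $d$. Given a minimal matching $M$ and a rational point $\bar x$, one can decide in polynomial time whether $\bar x$ satisfies every valid inequality whose support is within distance $d$ of $M$. If it does not, a violated one can be found in polynomial time.*

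*Proof.* For each set $T$ of at most $d$ conditional rows, let $K_T=F_M\cup\{E_u^t,E_u^f:u\in T\}$. It suffices to solve the separation problem for each polytope $\mathcal P(K_T)$. By [6, Theorem 6.4.9], this reduces in polynomial time to the *violation problem*: given $ax\le\alpha$, find a point of $\mathcal P(K_T)$ that violates it, or assert that there is none.

Negative coefficients can be replaced by zero, and the cases $a=0$ and $\alpha\le0$ are immediate. Otherwise we check (V). If (4) is infeasible for some state, the proof of Proposition 4 constructs a violating solution. If a test network of $S$ has a cut $Z$ of capacity less than $\beta_S$, then $S\setminus R(Z)$ is one. If neither occurs, the inequality is valid. □

The decomposition (5) also bounds the strength of these inequalities.

**Proposition 7.** *Let $ax\le\alpha$, with $a\ge0$, be a valid inequality within distance $d$, with support $K$. Write it as $ay\ge\beta$, where $\beta=a(K)-\alpha$. Every point satisfying (1)–(3) satisfies $ay\ge\beta/(d+1)$.*

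*Proof.* From each pair $\{F,\bar F\}\subseteq K$, delete a member whose $y$-value is at least $1/2$. Let $S$ be the remaining state. Pairs occur only if $d\ge1$, so the deleted members contribute at least $a(K\setminus S)/(d+1)$ to $ay$.

If $\beta_S>0$, then (4), (5) and (2) give
$$\sum_{F\in S}a_Fy_F\ge\sum_{F\in S}f(F)\,y_F=\nu_S\sum_{N\in\mathcal N_S}\mu_N\,y(F_N)\ge\frac{\beta_S}{d+1}.$$
The resulting bound is trivial if $\beta_S\le0$. Since $\beta=a(K\setminus S)+\beta_S$, the result follows. □

## 5 Lower bounds

The examples of this section all come from one construction. Let $\Delta$ be an acyclic digraph with $d\ge2$ sources $s_1,\dots,s_d$, with $d$ sinks $o_1,\dots,o_d$, and with a set $W$ of other nodes, called *marked*. A set $R\subseteq W$ is *coverable* if it is covered by $d$ node-disjoint paths from the sources to the sinks.

For each node $z$, create a row $u_z$ and a column $v_z$. The rows of the sources, the sinks and the marked nodes are conditional. The edges are as follows.

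- If $z$ is marked or is a sink, its set of true edges is $F_z=\{u_zv_z\}$. For every other node, $u_zv_z$ is true/false.
- If $z$ is a source, its set of true edges $F_z$ consists of the edges $u_zv_{z'}$ for the arcs $(z,z')$. Every other arc $(z,z')$ gives a true/false edge $u_zv_{z'}$.
- Each $u_{o_i}v_{s_i}$ is a true/false edge.

All sets of false edges are empty. If nonempty sets are preferred, add a new row adjacent only to a new column, and give each of these sets one edge to that column. Such an edge lies in no perfect matching.

Unless $F_{s_i}$ or $F_{o_i}$ is chosen, the rows $u_{s_i}$ and $u_{o_i}$ have the single neighbour $v_{s_i}$. As $d\ge2$, every singleton is a solution. By acyclicity, the matching $M$ formed by the edges $u_zv_z$ is the only perfect matching of $H_{F_M}$, so it is minimal. The family
$$K=\{F_w:w\in W\}\cup\{F_{s_1},\dots,F_{s_d}\}$$
is within distance $d$ of $M$.

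**Proposition 8.** *Let $c\in\mathbb Q^W$ be positive and let $\beta>0$. Suppose that $c(R)\ge\beta$ for every uncoverable set $R$. Then*

$$\sum_{w\in W}c_w\,y_{F_w}+\beta\sum_{i=1}^dy_{F_{s_i}}\ge\beta\tag{12}$$

*is valid for $\mathcal P$. It defines a facet if and only if the incidence vectors of the uncoverable sets $R$ with $c(R)=\beta$ span $\mathbb R^W$.*

*Proof.* A subfamily of $K$ that omits some $F_{s_i}$ is a solution. Now let $S=K\setminus\{F_w:w\in R\}$. View a perfect matching of $H_S$ as a permutation of the nodes of $\Delta$. It maps each $o_i$ to $s_i$ and fixes no node of $R$. Its nontrivial cycles therefore yield $d$ disjoint source–sink paths covering $R$. Conversely, such paths give a perfect matching. So $S$ is a solution exactly when $R$ is uncoverable, and (12) is valid.

The tight solutions are the families $K\setminus\{F_{s_i}\}$ and those given by the uncoverable sets with $c(R)=\beta$. Both forms of (12) have a nonzero right-hand side. Thus condition a) of Proposition 1 is equivalent to the stated spanning condition.

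Assume that this condition holds. The sets $F_{o_i}$ and $\bar F_{o_i}$ can each be added to $K\setminus\{F_{s_j}\}$ for $j\ne i$. Any other member of $\mathcal E\setminus K$ is an empty set $\bar F$ with $F\in K$, and it can be added to a tight solution omitting $F$. Such a solution exists by the spanning condition. So condition b) holds too. □

In part 3) below, we encode cliques by Hall violators in a vertex–edge incidence graph. This device is familiar; see, for example, [4].

**Theorem 4.**

*1) For every $d\ge2$, the factor $d+1$ in Proposition 7 is best possible, even for facet defining inequalities.*

*2) For any positive integers $c_1,\dots,c_p$, some instance has a facet defining inequality within distance 3 that has $c_1,\dots,c_p$ among its coefficients.*

*3) Deciding whether a valid inequality within distance $d$ of a given minimal matching defines a facet is NP-hard when $d$ is part of the input, and W[1]-hard with parameter $d$. Under ETH, it cannot be done in time $g(d)n^{o(d)}$ for any computable function $g$. These statements hold even for integer coefficients at most $n$.*

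*Proof.* 1) Take $q\ge d+2$ marked nodes. Add an arc from every source to every marked node, and from every marked node to every sink. The coverable sets are those of size at most $d$. By Proposition 8, inequality (12) with $c=\mathbf 1$ and $\beta=d+1$ defines a facet.

Set $y_{F_w}=1/(q-d)$ for $w\in W$, $y_{F_{s_i}}=0$ for all $i$, and $y_F=1$ outside $K$. Every perfect matching of $H_K$ meets exactly $q-d$ of the sets $F_w$, so this point satisfies (1)–(3). The left-hand side of (12) equals $q/(q-d)$, which tends to 1 as $q$ grows.

2) Let $\beta=2c_1\cdots c_p$. Take disjoint ordered sets $I_1,\dots,I_p$ with $|I_j|=\beta/c_j+1\ge3$. For $0\le j\le p$, create a layer of three nodes $g_j^1,g_j^2,g_j^3$. Layer 0 consists of the sources and layer $p$ of the sinks.

For $i\in I_j$, create a marked node $w_i$ and an unmarked node $z_i$. Add the arcs
$$(g_{j-1}^1,w_i),\quad(w_i,z_i),\quad(g_{j-1}^2,z_i),\quad(g_{j-1}^3,z_i).$$
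Also add arcs from $z_i$ to the three nodes of layer $j$, and to every $w_{i'}$ with $i'>i$ in $I_j$.

Three disjoint source–sink paths use all nodes of every layer. On these paths, a node $w_i$ is always followed by $z_i$. The successors of $g_{j-1}^2$ and $g_{j-1}^3$ are therefore two nodes $z_i$ for which $w_i$ is not covered. Conversely, any two indices of $I_j$ can be used for these two paths, while the third path visits all the remaining pairs $w_i,z_i$ in order.

Hence a set is uncoverable exactly when, for some $j$, it contains at least $|I_j|-1$ marked nodes indexed by $I_j$. Give these nodes the weight $c_j$. The uncoverable sets of weight $\beta$ are then the subsets of size $|I_j|-1$ of the individual blocks. They span $\mathbb R^W$, so (12) defines a facet.

3) Let $G_0$ be a graph and let $2\le\ell\le|V(G_0)|$. Put $k=\ell+2$. Add two adjacent vertices $\xi,\xi'$ joined to all vertices of $G_0$. Then, for each edge $e\ne\xi\xi'$ of this graph, add $k$ new vertices that form a complete graph with the ends of $e$. Call the result $G_1=(V_1,E_1)$.

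The inclusion matrix of the 2-subsets against the $k$-subsets of a $(k+2)$-set is nonsingular [5]. So the edge sets of the $k$-cliques in the added complete graphs span all coordinates of $\mathbb R^{E_1}$ except $\xi\xi'$. The common neighbours of $\xi$ and $\xi'$ are the vertices of $G_0$. Consequently,

$$\text{the $k$-cliques of $G_1$ span $\mathbb R^{E_1}$}\iff G_0\text{ has an $\ell$-clique}.\tag{13}$$

Put $d=k+2$ and order $E_1$ arbitrarily. The nodes of $\Delta$ are the sources, the sinks, the vertices of $V_1$, and, for each $e\in E_1$, a marked node $w_e$ and an unmarked node $z_e$. Its arcs go

- from each of $s_1,\dots,s_{k+1}$ to every vertex of $V_1$;
- from the two ends of $e$, and from $w_e$, to $z_e$;
- from $s_d$ to every $w_e$ and every sink;
- from $z_e$ to every $w_{e'}$ with $e'>e$, and to every sink.

Identify $W$ with $E_1$. We claim that $R$ is coverable exactly when $k+1$ distinct vertices can be matched to distinct incident edges of $E_1\setminus R$. Indeed, the paths from $s_1,\dots,s_{k+1}$ begin with $k+1$ such vertex–edge pairs, since a covered node $w_e$ must be followed by $z_e$. Conversely, given these pairs, the path from $s_d$ can visit $w_e,z_e$ for all $e\in R$ in order.

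By König's theorem, $R$ is uncoverable exactly when there are $j\le k$ vertices such that at most $k-j$ edges of $E_1\setminus R$ have an end outside them. In that case
$$|E_1\setminus R|\le\binom j2+k-j\le\binom k2.$$
Since $k\ge4$, equality holds throughout only if $j=k$ and $E_1\setminus R$ is the edge set of a $k$-clique.

Thus (12) is valid with $c=\mathbf 1$ and $\beta=|E_1|-\binom k2>0$. The uncoverable sets of weight $\beta$ are precisely the complements of the $k$-cliques. The cliques and their complements have the same affine dimension, and each of the two families lies in a hyperplane avoiding the origin. So one family spans $\mathbb R^{E_1}$ exactly when the other does.

By (13) and Proposition 8, inequality (12) defines a facet if and only if $G_0$ has an $\ell$-clique. The reduction is polynomial, $\beta\le n$, and $d=\ell+4$. The clique problem is NP-hard and W[1]-hard, and under ETH it has no algorithm running in time $g(\ell)|V(G_0)|^{o(\ell)}$ [2]. The result follows. □

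## 6 Concluding remarks

We have extended the facet characterization of close matching inequalities to all inequalities within distance $d$ of a minimal matching, with no restriction on their nonnegative coefficients. The conditions can be checked in polynomial time for fixed $d$, and under ETH the exponent must grow linearly with $d$. On the support of a close matching inequality, we have obtained a complete description.

The best constant in the exponent remains open. Our separation algorithm takes the minimal matching as input, and the inequality it returns need not define a facet of the whole polytope. We have not tested the inequalities computationally. Inequality (11) is a natural first candidate for a Branch-and-Cut algorithm, since its coefficients require only one matching test per member of $F_M$.

## References

1. Balas, E., Ng, S.M.: On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}. Mathematical Programming 43, 57–69 (1989)
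2. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences 72, 1346–1367 (2006)
3. Dulmage, A.L., Mendelsohn, N.S.: Coverings of bipartite graphs. Canadian Journal of Mathematics 10, 517–534 (1958)
4. Gaspers, S., Kim, E.J., Ordyniak, S., Saurabh, S., Szeider, S.: Don't be strict in local search! Proceedings of AAAI (2012)
5. Gottlieb, D.H.: A certain class of incidence matrices. Proceedings of the American Mathematical Society 17, 1233–1237 (1966)
6. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
7. Karger, D.R.: Minimum cuts in near-linear time. Journal of the ACM 47, 46–76 (2000)
8. Lacroix, M., Mahjoub, A.R., Martin, S.: Structural analysis for differential-algebraic systems: complexity, formulation and facets. Electronic Notes in Discrete Mathematics 36, 1073–1080 (2010)
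9. Lacroix, M., Mahjoub, A.R., Martin, S.: Combinatorial optimization model and MIP formulation for the structural analysis of conditional differential-algebraic systems. Computers & Industrial Engineering 61, 422–429 (2011)
10. Lacroix, M., Mahjoub, A.R., Martin, S.: Polyhedral analysis and Branch-and-Cut for the structural analysis problem. ISCO 2012, LNCS 7422, Springer (2012)
11. Lacroix, M., Mahjoub, A.R., Martin, S., Picouleau, C.: On the NP-completeness of the perfect matching free subgraph problem. Theoretical Computer Science 423, 25–29 (2012)
12. Martin, S.: Contribution to blocker and interdiction optimization problems in networks. Habilitation thesis, arXiv:2412.08256 (2024)
13. Murota, K.: Matrices and Matroids for Systems Analysis. Springer (2000)
14. Nemhauser, G.L., Trotter, L.E.: Properties of vertex packing and independence system polyhedra. Mathematical Programming 6, 48–61 (1974)
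15. Picard, J.-C., Queyranne, M.: On the structure of all minimum cuts in a network and applications. Mathematical Programming Study 13, 8–16 (1980)
16. Sánchez-García, M., Sobrón, M.I., Vitoriano, B.: On the set covering polytope: facets with coefficients in {0, 1, 2, 3}. Annals of Operations Research 81, 343–356 (1998)
17. Lin, R., Zhang, H.: Fractional matching preclusion number of graphs. arXiv:1709.04188 (2017)
18. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
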